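# Multiresolution Criteria over Boxes, Balls and Halfspaces are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiresolution criterion accepts a regression fit if its residuals look like noise in every region of a given family. After proving many robust estimators NP-hard, Bernholt proposed such criteria as a way out and asked whether they can be checked in polynomial time in $d$ dimensions. For boxes, balls, halfspaces, polytopes with polylogarithmically many facets, and ellipsoids, the answer is no, provided that $d$ is part of the input and NP $\not\subseteq$ BPP. Residuals that satisfy the criterion cannot even be told apart from residuals that form an almost noiseless step function. Hence the multiresolution statistic of $n$ points cannot be approximated within $n^{1/2-\varepsilon}$, while the factor $n^{1/2}$ is trivial whenever the regions can isolate single points. Unless the polynomial hierarchy collapses, the criterion has no short certificates either.

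**Keywords:** Computational statistics, multiresolution criterion, scan statistic, hardness of approximation, agnostic learning

## 1 Introduction

Bernholt [2] showed that LMS, LTS, MCD and other robust estimators are NP-hard. As an alternative, he suggested that a search heuristic proposes a signal and a polynomial-time black box decides whether the residuals look like noise. His candidate for the black box was the multiresolution criterion of Davies and Kovac [8]. He asked whether it has a $d$-dimensional version that remains computable in polynomial time.

Consider design points $x_1,\dots,x_n\in\mathbb R^d$, residuals $r_1,\dots,r_n$ and a family $\mathcal F$ of regions. Let $n(R)$ be the number of points in the region $R$, and let $r(R)$ be the sum of their residuals. The criterion demands that

$$\mathrm{MR}(\mathcal F)=\max_{R\in\mathcal F,\ n(R)>0}\frac{|r(R)|}{\sqrt{n(R)}}$$

is at most a threshold. For $d=1$, the regions are intervals and the threshold for standard normal noise is about $\sqrt{2\ln n}$. For boxes, balls or halfspaces in $\mathbb R^d$, the union bound gives a threshold of order $\sqrt{d\ln n}$. We treat the following families:

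- Axis-parallel boxes
- Balls
- Halfspaces and slabs
- Polytopes with $(\ln d)^{O(1)}$ facets
- Ellipsoids

For each of them and every fixed $0<\varepsilon<1/2$, we show that it is NP-hard under randomized reductions to distinguish

$$\mathrm{MR}(\mathcal F)\le\sqrt d\qquad\text{from}\qquad \mathrm{MR}(\mathcal F)\ge 0.7\sqrt n,$$

even if $d\le n^\varepsilon$ and all residuals are $\pm1$. In the second case, a single region determines all but $o(n)$ of the residuals. Except for ellipsoids, the design points lie in $\{0,1\}^d$.

Section 2 discusses earlier work. Section 3 presents a data set on which criteria with low-dimensional regions fail. Section 4 states the main theorem, its consequences for black boxes and the limits to any further improvement. The hardness proofs are in Section 5. We use these notations:

- A *face* is a set $B_S=\{x\in\{0,1\}^d: x_j=0\text{ for all }j\in S\}$.
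- A region is *$q$-simple* if it is formed by unions, intersections and complements from at most $q$ boxes, balls and halfspaces, counted with repetition.
- A *character* is a function $x\mapsto e^{\mathrm i\theta^\top x}$ with a real vector $\theta$.

## 2 Some notes on hardness of approximation

A problem with two cases is *NP-hard under randomized reductions* if a randomized polynomial-time algorithm maps satisfiable formulas to the first case and unsatisfiable formulas to the second, each with probability at least $2/3$. A polynomial-time algorithm that separates the cases then implies NP $\subseteq$ BPP. Our reductions draw from distributions with rational probabilities. Fair coins can do this with exponentially small error, which we ignore.

**Definition 2.1 (Label Cover)** *An instance consists of vertex sets $U,V$, label sets $A,L$, and a list of edges $e=(u,v)\in U\times V$ with maps $\pi_e:A\to L$. A labeling gives each $u$ a label in $A$ and each $v$ a label in $L$. It satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. The value is the largest fraction of edges that a labeling satisfies. The instance has size $N$ if it has at most $N$ vertices, edges and labels.*

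We use two known results.

**Theorem 2.2**

*(a) (Dinur and Steurer [10]) For every constant $c'$, it is NP-hard to distinguish instances of size $N$ with value $1$ from those with value at most $(\ln N)^{-c'}$.*

*(b) (PCP theorem and parallel repetition [1, 21]) For $0<s\le1/2$, a formula of length $N$ can be transformed in time $N^{O(\ln(1/s))}$ into an instance that has value $1$ if the formula is satisfiable, and value at most $s$ otherwise.*

In fixed dimension, all our families can be scanned in polynomial time. See [18] for the statistical theory on grids. When $d$ varies, the unnormalized sums $r(R)$ have been studied as discrepancies. Their exact maximization is W[1]-hard [14], and further conditional lower bounds for halfspaces are given in [19].

The closest results come from learning theory. Say that a region *agrees* with point $i$ if it contains $x_i$ exactly when $r_i=1$. For every constant $\delta>0$, it is NP-hard to distinguish agreement $1-\delta$ from agreement at most $1/2+\delta$. This is known for

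- monomials [11] and halfspaces [11, 16],
- a monomial in the first case and halfspaces, or functions of constantly many halfspaces, in the second [12, 13],
- a halfspace in the first case and polynomial regions of degree two [9], or of constant degree [3], in the second.

Under assumptions about quasi-polynomial time, $\delta$ can tend to zero [11], but it remains $n^{-o(1)}$. Such bounds allow residual sums of size $n^{1-o(1)}$, far more than the criterion tolerates. Theorems 4.2 and 5.9 lower $1/2+\delta$ to $1/2+n^{-1/2+\varepsilon}$ in all these settings except degrees above two. The price is a randomized reduction. To our knowledge, NP-hardness was not known for any polynomially small $\delta$ in these settings.

Under stronger assumptions, on random formulas or on lattices, there are hardness results against learners with arbitrary hypotheses [7, 24]. We do not obtain conclusions of that kind.

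Several ingredients of our proof have been used before:

- Håstad and Venkatesh [17] amplify a gap and then sample, and so obtain the exponent $1/2-\varepsilon$ for linear equations modulo 2.
- Our blocks adapt the partition test for monomials in [11], and our cells match moments as in [12].
- Lemma 3.1 is a version of the dual polynomial for OR [6, 23], read as a pair of distributions as in [4]. We compose it with blocks in the spirit of [22].
- Halfspaces are controlled through characters in [15].
- Random scales are used against quadratic polynomials in [9].

## 3 A bad data set

One way to keep the criterion polynomial is to admit only boxes that restrict a constant number of coordinates. The data set below shows that this can miss an almost noiseless step. It is also the outer layer of our reduction.

**Lemma 3.1** *For every integer $K\ge16$, one can compute in time polynomial in $K$ two distributions $P_+,P_-$ on finitely many rationals in $[0,1]$ such that*

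- *their moments of order at most $K$ coincide,*
- *$P_+(\{0\})\ge1-4/K$, and $P_-$ is supported on $[K^{-3},1]$.*

**Proof.** Let $t_0=1/K$, let $t_l=l^2$ for $l=1,\dots,K$, and put $\lambda_l=\prod_{j\ne l}t_j/(t_j-t_l)$. By Lagrange interpolation,

$$f(0)-\sum_{l=0}^K\lambda_l f(t_l/K^2)=0$$

for every polynomial $f$ of degree at most $K$. We have $\lambda_0>0$, and for $l\ge1$,

$$|\lambda_l|=\frac1{Kl^2-1}\cdot\frac{2\,(K!)^2}{(K-l)!\,(K+l)!}\le\frac{2}{(K-1)l^2}.$$

Hence $\sum_{l\ge1}|\lambda_l|\le4/K$. Consider the signed measure with mass $1$ at $0$ and mass $-\lambda_l$ at $t_l/K^2$. Its positive and negative parts have the same total mass, which lies in $[1,1+4/K]$. Normalizing them gives $P_+$ and $P_-$. □

Now choose a fair sign $r$, draw $p$ from $P_r$, and let $x$ consist of $K^4$ independent bits, each equal to $1$ with probability $p$. With probability at least $1-3/K$, we have $r=1$ exactly when $x=0$. So the residual is nearly determined by one box.

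On the other hand, the probability of any pattern on $K$ coordinates is a polynomial in $p$ of degree at most $K$. Therefore $r$ is independent of every set of $K$ coordinates. In a sample, a box that restricts at most $K$ coordinates sees independent fair signs.

Here the right box is easy to guess. In Section 5, we replace each bit by a block from which no halfspace can read it, unless a Label Cover instance has a good labeling.

## 4 The design of black boxes

**Definition 4.1 (Step-or-Noise problem, $c$-SN)** *Fix $c\ge1$. Given $n$ points in $\{0,1\}^d$ with residuals $\pm1$, let $q=\lceil(\ln n)^c\rceil$ and distinguish the following cases:*

- *STEP: Some face contains at least $0.499n$ points and agrees with all but $n/q$ points.*
- *NOISE: Every $q$-simple region $R$ satisfies $|r(R)|\le\sqrt{d\cdot n(R)}$.*

**Theorem 4.2** *For all fixed $c\ge1$ and $0<\varepsilon<1/2$, the $c$-SN problem is NP-hard under randomized reductions, even if $d\le n^\varepsilon$.*

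The proof is in Section 5. In the NOISE case, a $q$-simple region $R$ with complement $\overline R$ agrees with a fraction

$$\frac12+\frac{r(R)-r(\overline R)}{2n}\le\frac12+\sqrt{d/n}$$

of the points. This gives the improvement announced in Section 2.

Call $\mathcal F$ *admissible* if every face is the intersection of $\{0,1\}^d$ with a region of $\mathcal F$, and if for some constant $c$ all its regions in dimension $d\ge2$ are $\lceil(\ln d)^c\rceil$-simple. All families listed in Section 1 other than ellipsoids are admissible. Ellipsoids are treated in Section 5.3.

**Corollary 4.3** *Let $\mathcal F$ be admissible, let $0<\varepsilon<1/2$, and assume NP $\not\subseteq$ BPP. Even for $d\le n^\varepsilon$, no polynomial-time algorithm distinguishes $\mathrm{MR}(\mathcal F)\le\sqrt d$ from $\mathrm{MR}(\mathcal F)\ge0.7\sqrt n$. In particular, none approximates $\mathrm{MR}(\mathcal F)$ within a factor of $n^{1/2-\varepsilon}$.*

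**Proof.** In the NOISE case, $\mathrm{MR}(\mathcal F)\le\sqrt d$. In the STEP case, the face $B$ has $r(B)\ge n(B)-2n/q$. Since $\sqrt{0.499}>0.7$, we get $\mathrm{MR}(\mathcal F)\ge0.7\sqrt n$ for large $n$. □

In Bernholt's design pattern, the black box may read an arbitrary bit string $J$ of polynomial length. This string could contain a proof that the criterion holds. That does not help.

**Corollary 4.4** *Let $\mathcal F$ be admissible. Suppose that a deterministic polynomial-time black box accepts for some $J$ whenever $\mathrm{MR}(\mathcal F)\le\sqrt d$, and for no $J$ whenever $\mathrm{MR}(\mathcal F)\ge0.7\sqrt n$, on all large inputs with $d\le n^\varepsilon$. Then the polynomial hierarchy collapses.*

**Proof.** Arthur runs the reduction with public coins, and Merlin supplies $J$. This is an AM protocol for unsatisfiability, and co-NP $\subseteq$ AM collapses the hierarchy [5]. □

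There is little room left for stronger statements.

**Proposition 4.5**

*(a) If every design point can be separated from all different design points by a region of $\mathcal F$, then $\mathrm{MR}(\mathcal F)$ can be approximated within $\sqrt n$ in polynomial time.*

*(b) The $c$-SN problem is solvable in polynomial time if $d=O(\ln n)$.*

*(c) A face that agrees with all points can be found in polynomial time if one exists.*

**Proof.** (a) Let $M_0$ be the maximum of $|r(\{x\})|/\sqrt{n(\{x\})}$ over the design points. Then $M_0\le\mathrm{MR}(\mathcal F)$, and every region has $|r(R)|\le M_0\,n(R)\le M_0\sqrt n\sqrt{n(R)}$.

(b) Try all $2^d$ faces.

(c) Let $S$ be the set of coordinates that vanish at all points with residual $1$. □

Part (a) applies to boxes, balls and ellipsoids on any data, and to halfspaces on $\{0,1\}^d$. Theorem 5.8 comes close to the bound in (b).

Our results concern black boxes that accept *every* residual vector satisfying the criterion. They do not exclude a test that merely accepts most samples of true Gaussian noise.

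## 5 NP-hardness of multiresolution criteria

We first construct a distribution in which the residual is either nearly determined by a face or almost uncorrelated with every character. The data set will be a sample from it.

**Theorem 5.1** *Given a Label Cover instance and an integer $K\ge16$, let $d_0=2K^{20}|U||A|$. In time polynomial in $K$ and the size of the instance, one can sample a pair $(x,r)\in\{0,1\}^{d_0}\times\{-1,1\}$, where $r$ is a fair sign, with the following properties:*

- *If the value is $1$, then some face agrees with $(x,r)$ with probability at least $1-4/K$.*
- *If the value is at most $K^{-80}$, then $|\mathbb E\,r\,e^{\mathrm i\theta^\top x}|\le2^{-K}$ for all $\theta\in\mathbb R^{d_0}$.*

**Proof.** We use the parameters

$$m=K^4,\qquad k=K^5,\qquad \alpha=K^{-10},\qquad t=2K^{11}.$$

A point consists of $m$ blocks. A block has one cell for each triple $(j,u,a)\in\{1,\dots,k\}\times U\times A$, and a cell consists of $t$ bits. They are drawn as follows, always with fresh randomness:

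- **Cells.** In a cell of type $1$, the bits are independent and equal to $1$ with probability $\alpha/2$. A cell of type $0$ is set to zero with probability $1-\alpha$, and is uniform on $\{0,1\}^t$ otherwise. In both types, each bit has mean $\alpha/2$.

- **Blocks.** For a block of type $b\in\{0,1\}$, let $v\in V$ be the endpoint of a uniformly random edge. Choose $k$ independent uniform edges $e_j=(u_j,v)$ at $v$. Give each label $\ell\in L$ an independent uniform owner $o(\ell)\in\{1,\dots,k\}$. The cell $(j,u_j,a)$ has type $1$ if
$$o(\pi_{e_j}(a))=j\quad(\text{for }b=1),\qquad\qquad o(\pi_{e_j}(a))=1\quad(\text{for }b=0),$$
and type $0$ otherwise. All cells $(j,u,a)$ with $u\ne u_j$ are zero.

- **Points.** Choose a fair sign $r$ and draw $p$ from the distribution $P_r$ of Lemma 3.1. Each block independently gets type $1$ with probability $p$, and type $0$ otherwise.

We prove four claims.

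**Claim 5.2** *If the value is $1$, then some face agrees with $(x,r)$ with probability at least $1-4/K$.*

**Proof.** Take a labeling that satisfies all edges. In every block, mark the cells $(j,u,a)$ in which $a$ is the label of $u$. Let $S$ consist of all bits of marked cells. If $\ell$ is the label of $v$, the types of the $k$ marked cells with $u=u_j$ are determined by $o(\ell)$.

In a block of type $0$, all these cells have type $0$ unless $o(\ell)=1$. So some marked cell is nonzero with probability at most $1/k+k\alpha=2K^{-5}$. In a block of type $1$, one marked cell has type $1$. It is zero with probability $(1-\alpha/2)^t\le e^{-K}$.

If $r=1$, then $p=0$ with probability at least $1-4/K$. Hence $x\notin B_S$ with probability at most $4/K+2mK^{-5}=6/K$. If $r=-1$, then no block has type $1$ with probability at most $(1-K^{-3})^m\le e^{-K}$. Hence $x\in B_S$ with probability at most $2e^{-K}$. The average of the two bounds is below $4/K$. □

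For the second property, we may assume that all entries of $\theta$ lie in $[-\pi,\pi]$. The next claim says that a character can distinguish the two cell types only to the extent that its expectation loses modulus.

**Claim 5.3** *For a character on one cell, let $h(z)$ be its expectation under type $z$, and let $w=\alpha\|\theta\|_\infty^2/20$. With $C=80K^{32}$,*

$$|h(0)|\le e^{-w},\qquad |h(1)|\le e^{-w},\qquad |h(1)-h(0)|\le Cw.$$

**Proof.** Let $\varphi=\|\theta\|_\infty$. We use $1-\cos y\ge y^2/5$ for $|y|\le\pi$. Keeping only the factor of a bit where the maximum $\varphi$ is attained, we get

$$|h(1)|^2\le1-\alpha(1-\alpha/2)(1-\cos\varphi)\le1-2w,$$

$$|h(0)|\le1-\alpha+\alpha\cos(\varphi/2)\le1-w.$$

Furthermore, $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$ and $|\theta^\top x|\le t\varphi$. The mean of $\theta^\top x$ is the same for both types. Therefore $|h(1)-h(0)|\le t^2\varphi^2=Cw$. □

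**Claim 5.4** *If the value is at most $K^{-80}$, then the expectations of a character on one block under the two block types differ by at most $1/m$.*

**Proof.** Let $h_{jua}$ and $w_{jua}$ be the quantities of Claim 5.3 for the cell $(j,u,a)$, and put $W_{ju}=\sum_a w_{jua}$. We repeatedly use

$$\Big|\prod_j y_j-\prod_j y'_j\Big|\le\sum_j|y_j-y'_j|\qquad\text{for }|y_j|,|y_j'|\le1.\tag{1}$$

Condition on $v,e_1,\dots,e_k$, and define

$$H_{j\ell}(z)=\prod_{a:\,\pi_{e_j}(a)=\ell}h_{ju_ja}(z),\qquad \omega_{j\ell}=\sum_{a:\,\pi_{e_j}(a)=\ell}w_{ju_ja},\qquad D_{j\ell}=H_{j\ell}(1)-H_{j\ell}(0).$$

Claim 5.3 and (1) give $|H_{j\ell}(z)|\le e^{-\omega_{j\ell}}$ and $|D_{j\ell}|\le C\omega_{j\ell}$.

The owners are independent, and the cells are independent given the owners. So the conditional expectation of the character under block type $b$ is $\prod_\ell\Phi_\ell(b)$, where

$$k\,\Phi_\ell(0)=\prod_jH_{j\ell}(1)+(k-1)\prod_jH_{j\ell}(0),\qquad k\,\Phi_\ell(1)=\sum_jH_{j\ell}(1)\prod_{j'\ne j}H_{j'\ell}(0).$$

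First, suppose that $W_{ju_j}>K$ for some $j$. Since $|\Phi_\ell(b)|\le e^{-\omega_{j\ell}}$ and $\sum_\ell\omega_{j\ell}=W_{ju_j}$, both conditional expectations have modulus at most $e^{-K}$.

Second, suppose that $W_{ju_j}\le K$ for all $j$. Writing $\prod_jH_{j\ell}(1)-\prod_jH_{j\ell}(0)$ as a telescoping sum, we obtain

$$k\big(\Phi_\ell(0)-\Phi_\ell(1)\big)=\sum_jD_{j\ell}\Big(\prod_{j'<j}H_{j'\ell}(1)-\prod_{j'<j}H_{j'\ell}(0)\Big)\prod_{j'>j}H_{j'\ell}(0).$$

We apply (1) to the bracket, and then to the product over $\ell$. This shows that the two conditional expectations differ by at most

$$\frac{C^2}{k}\sum_{j'<j}\ \sum_\ell\omega_{j\ell}\,\omega_{j'\ell}.\tag{2}$$

To bound (2), choose independent random labels $a_{ju}\in A$, independently of the edges. If $W_{ju}\le K$, let $a_{ju}=a$ with probability at least $w_{jua}/K$ for each $a$. Otherwise choose $a_{ju}$ arbitrarily. In the second case,

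$$\sum_\ell\omega_{j\ell}\,\omega_{j'\ell}\le K^2\,\Pr\big[\pi_{e_j}(a_{ju_j})=\pi_{e_{j'}}(a_{j'u_{j'}})\big].$$

Fix $j\ne j'$ and average the probability on the right over all choices of $v,e_j,e_{j'}$. The result is the expected fraction of edges satisfied by the following random labeling. Each $u$ gets $a_{ju}$. Each $v$ picks a uniform edge $e'=(u',v)$ and gets $\pi_{e'}(a_{j'u'})$. So the average is at most $K^{-80}$.

Combining both cases, the unconditional expectations differ by at most

$$2e^{-K}+\tfrac12C^2kK^2K^{-80}=2e^{-K}+3200K^{-9}\le K^{-4}.\qquad\square$$

**Claim 5.5** *If the value is at most $K^{-80}$, then $|\mathbb E\,r\,e^{\mathrm i\theta^\top x}|\le2^{-K}$.*

**Proof.** Given $r$ and $p$, the blocks are independent. By Claim 5.4, the conditional expectation of the character is

$$f(p)=\prod_{l=1}^m(g_l+p\Delta_l)\qquad\text{with }|g_l|\le1,\quad|\Delta_l|\le1/m.$$

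The coefficient of $p^s$ has modulus at most $\binom ms m^{-s}\le1/s!$. The quantity to be bounded is $\frac12|\mathbb E_{P_+}f-\mathbb E_{P_-}f|$. By Lemma 3.1, all terms with $s\le K$ cancel. The remaining terms contribute at most $\sum_{s>K}1/s!\le2^{-K}$. □

Claims 5.2 and 5.5 prove Theorem 5.1. □

### 5.1 Boxes, balls and halfspaces

A *threshold set* is the intersection of $\{0,1\}^{d_0}$ with a halfspace. Complements of threshold sets are threshold sets. A box meets the cube in a subcube or in the empty set, and hence in a threshold set. So does a ball, since $x_j^2=x_j$ on the cube.

We use two classical facts [20]. For $d_0\ge3$, there are at most $2^{d_0^2}$ threshold sets. Each of them has a defining weight vector with integer entries of modulus at most $(d_0+1)^{(d_0+1)/2}$.

**Lemma 5.6** *In the second case of Theorem 5.1, every $q$-simple region $R$ satisfies $|\mathbb E\,r\,\mathbf 1_R(x)|\le(2d_0^2)^q\,2^{-K}$.*

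**Proof.** Consider a threshold set with integer weight vector $\beta$ as above. The values $\beta^\top x$ lie among $Z=2^{d_0^2}$ consecutive integers. So the indicator of the set is the indicator of a cyclic interval in $\mathbb Z/Z\mathbb Z$, evaluated at $\beta^\top x$.

The discrete Fourier coefficients of a cyclic interval have modulus at most $1$ at frequency $0$, and at most $1/(2\min(j,Z-j))$ at frequency $0<j<Z$. Hence the indicator is a linear combination of characters whose coefficients have total modulus at most $2+\ln Z\le d_0^2$.

On the cube, $\mathbf 1_R$ is a sum of at most $2^q$ products of at most $q$ such indicators. Products of characters are characters, so the bound follows from Theorem 5.1. □

The statistic divides by $\sqrt{n(R)}$, so we must also control regions with very few points. The following bound holds for regions of every size. For standard normal residuals, the usual bound is $2e^{-\tau^2/2}$.

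**Lemma 5.7** *Let $r\in\{-1,1\}$ and $|\mathbb E\,r\,\mathbf 1_R(x)|\le1/n$. For $n$ independent copies of $(x,r)$ and all $\tau>0$,*

$$\Pr\big[\,|r(R)|>\tau\sqrt{n(R)}\,\big]\le6e^{-\tau^2/2}.$$

**Proof.** Let $\rho=\Pr[x\in R]$. The variable $r\,\mathbf 1_R(x)$ equals $0$ with probability $1-\rho$, and equals each of $\pm1$ with probability at most $(\rho+1/n)/2$. These three numbers sum to $1+1/n$. So the joint law of the $n$ variables is at most $(1+1/n)^n<3$ times a law under which the nonzero entries, given their positions, are independent fair signs. Under that law, Hoeffding's inequality gives the bound $2e^{-\tau^2/2}$. □

**Proof of Theorem 4.2.** Take an instance of large size $N$ from Theorem 2.2(a) with $c'=81(c+2)$. Set

$$n=N^{\lceil7/\varepsilon\rceil},\qquad q=\lceil(\ln n)^c\rceil,\qquad K=\lceil(\ln n)^{c+2}\rceil.$$

Then $(\ln N)^{-c'}\le K^{-80}$ and $d_0\le N^2(\ln N)^{O(1)}$. Draw $n$ independent pairs from the distribution of Theorem 5.1. Append zero coordinates until the dimension is

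$$d=\big\lceil2\ln n+2q(d_0^2+3)\big\rceil\le N^5\le n^\varepsilon.$$

The padding only serves to write the union bound threshold as $\sqrt d$.

Suppose that the value is $1$. By Markov's inequality, the face of Theorem 5.1 disagrees with more than $n/q$ points with probability at most $4q/K=o(1)$. With probability $1-o(1)$, at least $0.4995n$ residuals equal $1$. So we obtain the STEP case with probability $1-o(1)$.

Suppose that the value is at most $K^{-80}$. As $q\ln(2d_0^2)=O((\ln n)^{c+1})$, Lemma 5.6 gives $|\mathbb E\,r\,\mathbf 1_R|\le1/n$ for every $q$-simple region.

On the original cube, such a region is described by a binary tree with $q$ threshold sets at the leaves and a union or an intersection at each inner node. So it cuts out one of at most $4^q2^q2^{qd_0^2}$ subsets. By Lemma 5.7 with $\tau=\sqrt d$, the NOISE case fails with probability at most

$$6\cdot2^{q(d_0^2+3)}e^{-d/2}\le6/n.\qquad\square$$

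### 5.2 Small dimensions

The assumption of the next theorem follows from the randomized Exponential Time Hypothesis.

**Theorem 5.8** *Assume that, for some $\gamma>0$, no bounded-error randomized algorithm decides satisfiability of formulas of length $N$ in time $O(2^{N^\gamma})$. Then for every $c\ge1$ there is a constant $c_1$ such that $c$-SN has no polynomial-time algorithm, even if $d\le(\ln n)^{c_1\ln\ln n}$. For every admissible $\mathcal F$, there is a constant $c_1$ such that $\mathrm{MR}(\mathcal F)$ cannot be approximated in polynomial time within $\sqrt n/(\ln n)^{c_1\ln\ln n}$.*

**Proof.** Given a formula of length $N$, set $n=2^{\lceil N^{\gamma/2}\rceil}$, and define $q$ and $K$ as above. Apply Theorem 2.2(b) with $s=K^{-80}$. Both $\ln N$ and $\ln K$ are $O(\ln\ln n)$. Hence the size of the Label Cover instance is $\exp(O((\ln\ln n)^2))$, and so are $d_0$ and $d$.

The sampling and its analysis are unchanged. A polynomial-time algorithm would therefore decide satisfiability in time $n^{O(1)}=2^{O(N^{\gamma/2})}$. The second statement follows because the gap is $0.7\sqrt{n/d}$. □

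### 5.3 Ellipsoids

A quadratic polynomial can compare the bits of different cells, so Lemma 5.6 does not cover ellipsoids. We remove the effect of the quadratic part by giving each point a random sign and a random scale.

**Theorem 5.9** *Let $\mathcal F$ be the family of ellipsoids, or of all sets $\{F\le0\}$ with a polynomial $F$ of degree at most two. For every fixed $0<\varepsilon<1/2$, it is NP-hard under randomized reductions to distinguish $\mathrm{MR}(\mathcal F)\ge0.7\sqrt n$ from $\mathrm{MR}(\mathcal F)\le\sqrt d$. This holds for $d\le n^\varepsilon$, residuals $\pm1$ and integer coordinates of polynomial length. In the first case, a halfspace agrees with all but $o(n)$ points.*

**Proof.** Choose $N$, $n$, $K$ and $(x,r)$ as in the proof of Theorem 4.2, with $c=1$. Let $d_1=d_0+1$ and $G=n^3$. Independently draw a fair sign $\sigma$, a uniform $I\in\{1,\dots,G\}$ and a uniform $\zeta\in\{1,\dots,G\}^{d_1}$. Define

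$$z=4d_1G\cdot(x,1)+\zeta,\qquad x'=\sigma\,2^Iz,\qquad r'=\sigma r.$$

The data set consists of $n$ independent copies of $(x',r')$.

First, let the value be $1$, and let $B_S$ be the face of Theorem 5.1. The linear form $z_{d_1}/2-\sum_{j\in S}z_j$ is positive if $x\in B_S$ and negative otherwise. So the halfspace on which this form is positive contains $x'$ with probability $1/2$, and it agrees with $(x',r')$ with probability at least $1-4/K$. A sufficiently large ball cuts out the same sample points. Thus $\mathrm{MR}(\mathcal F)\ge0.7\sqrt n$ with probability $1-o(1)$.

Second, let the value be at most $K^{-80}$. We show that $R=\{F\le0\}$ satisfies

$$|\mathbb E\,r'\,\mathbf 1_R(x')|\le1/n.\tag{3}$$

This is clear for $F=0$. Otherwise, write $F=F_0+F_1+F_2$ with $F_j$ homogeneous of degree $j$, and let $\|F_j\|$ be the largest modulus of a coefficient of $F_j$.

Consider a univariate polynomial of degree at most two that has a coefficient of modulus $\mu>0$. By Lagrange interpolation, its modulus is below $\mu/(3G^2)$ at no more than two points of $\{1,\dots,G\}$.

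Now fix $x$ and regard $F_j(z)$ as a polynomial in $\zeta$. Its largest coefficient has modulus at least $\|F_j\|$. Substitute $\zeta_1,\dots,\zeta_{d_1}$ one at a time. Each step reduces this modulus by a factor of at most $3G^2$, except with probability $2/G$. Also, all entries of $z$ are at most $5d_1G$. So there is a number $T=O(d_1\ln n)$ such that, with probability at least $1-4d_1/G$,

$$2^{-T}\|F_j\|\le|F_j(z)|\le2^T\|F_j\|\qquad\text{for }j=0,1,2.\tag{4}$$

Call $I$ *good* if one of the three numbers $2^{jI}\|F_j\|$ is more than $2^{2T+1}$ times each of the other two. The binary logarithms of the nonzero ones are affine in $I$ with different integer slopes. Hence only $O(T)$ values of $I$ are not good.

Fix a good $I$, with dominating index $j$. If (4) holds, then $F(x')$ and $F_j(x')$ have the same sign. If $j$ is even, the event $F_j(x')\le0$ does not depend on $\sigma$, so its indicator is uncorrelated with $r'=\sigma r$. If $j=1$, then for fixed $\sigma$ and $\zeta$ this event is a halfspace in $x$, and Lemma 5.6 applies. Altogether, the left side of (3) is at most

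$$2d_0^2\,2^{-K}+4d_1/G+O(T/G)\le1/n.$$

The support of $x'$ has $\exp(O(d_1\ln n))$ points, and $\mathcal F$ has VC dimension $O(d_1^2)$. By Sauer's lemma, $\mathcal F$ cuts out $\exp(O(d_1^3\ln n))$ subsets of the support. Lemma 5.7 and the union bound show that $\mathrm{MR}(\mathcal F)\le\sqrt d$ with probability $1-o(1)$, for an integer $d$ with $d_1\le d=O(d_1^3\ln n)$. We have $d\le N^7\le n^\varepsilon$. Finally, we append zero coordinates to reach dimension $d$. □

Hence Corollaries 4.3 and 4.4 also hold for ellipsoids.
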